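\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{On the List Size of Random Self-Orthogonal Codes\\ at and near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Xing and Zhang proved that a random Euclidean self-orthogonal code over $\F_q$ of rate $1-H_q(\delta)-\eps$ is $(\delta,O(1/\eps))$-list-decodable when $\eps>0$ is small and fixed. We determine the list size to within one. The field and $\delta$ are fixed and the rate is at most $1/2$, but $\eps$ may depend on the length $n$. It must stay below a small constant and satisfy $\eps n+\frac32\log_qn\to\infty$; the latter condition is necessary for any code to have list size $o(n)$. In this range the list size is, with high probability, one of two explicit consecutive integers. It is at most $\lceil H_q(\delta)/\eps\rceil$ if $\eps>0$, and it is asymptotic to $H_q(\delta)/(\eps+\frac{3\log_qn}{2n})$ if $\eps\to0$. In particular it is $(\frac23+o(1))H_q(\delta)n/\log_qn$ at capacity itself. If $\eps\log n\to0$, we also find its asymptotic distribution. The same results hold for random linear codes and, relative to the quantum Gilbert-Varshamov bound, for random symplectic dual-containing codes of positive quantum rate.
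\end{abstract}

\section{Introduction}

A list decoder for a code $C$ of length $n$ returns all codewords within distance $\delta n$ of the received word. We call the largest number of codewords that it may have to return the \emph{list size} of $C$, and denote it by $\cL(C)$. Thus $C$ is $(\delta,L)$-list-decodable exactly when $\cL(C)\le L$. This paper computes $\cL(C)$ for random self-orthogonal codes whose rate is close to, or equal to, the list decoding capacity.

\subsection{The Gilbert-Varshamov bound}

Let $H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$, and fix $\delta\in(0,1-1/q)$. The Gilbert-Varshamov rate $1-H_q(\delta)$ is also the capacity of list decoding at radius $\delta n$ \cite{El}. We write the rate of a code as $1-H_q(\delta)-\eps$ and call $\eps$ its \emph{gap}.

A ball of radius $\delta n$ has $\Theta(q^{H_q(\delta)n}/\sqrt n)$ points, so an average ball contains $\Theta(q^{-\eps n}/\sqrt n)$ codewords. We work in the range
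\begin{equation}\label{eq:range}
\eps\le\eps_0,\qquad \eps n+\tfrac32\log_qn\longrightarrow\infty,
\end{equation}
where $\eps_0=\eps_0(q,\delta)>0$ is a small constant. The second condition says that the average is $o(n)$. Every family of codes with sublinear list size therefore satisfies it.

\subsection{Known results on list decoding random codes}

For random linear codes with a fixed gap $\eps>0$, Zyablov-Pinsker \cite{ZP} obtained a list size exponential in $1/\eps$, and Guruswami-H{\aa}stad-Kopparty \cite{GHK} reduced it to $O_{q,\delta}(1/\eps)$. Li-Wootters \cite{LW} proved the upper bound $H_2(\delta)/\eps+O(1)$ for $q=2$. Guruswami et al.\ \cite{GLM} proved the lower bound $H_q(\delta)/\eps-O(1)$ for all $q$. In 2026, Silas \cite{Si} and Yuan-Zhu \cite{YZ} independently matched this lower bound over every field, and Silas identified the exact value for most small fixed $\eps$. These two papers treat lists of bounded size, as does the threshold theory of \cite{MRRSW}.

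Less is known for a vanishing gap. In the binary case, upper bounds follow from results on the maximum load of linear hashing \cite{JKZ,Bs}. Kumar and Mon have a uniform bound $O(qH_q(\delta)/\eps)$, as reported in \cite{YZ}. On the other side of capacity, Doron et al.\ \cite{DLM} showed that for a fixed negative gap every ball contains $1+o(1)$ times the average number of codewords.

For self-orthogonal codes, the closest work is that of Jin-Xing-Zhang \cite{JXZ}. They extended the bound $O_{q,\delta}(1/\eps)$ of \cite{GHK}, for small fixed $\eps>0$ and with failure probability $q^{-n}$, to the Euclidean and symplectic ensembles. Local properties of random CSS codes, a related ensemble, are studied in \cite{JMS}.

\subsection{Motivation}

Euclidean self-orthogonal codes are used in multiplicative secret sharing, and decoding a stabilizer code reduces to decoding a symplectic dual-containing code; see \cite{JXZ}. The bound of \cite{JXZ} has an unspecified constant and no matching lower bound, and it says nothing about codes whose rate tends to capacity. It therefore does not tell us whether self-orthogonality has a price in list size.

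\subsection{Results and techniques}

Put $H=H_q(\delta)$. Under \eqref{eq:range}, we show that the list size of a random Euclidean self-orthogonal code is concentrated on two explicit consecutive integers. With high probability,
\[
\begin{array}{ll}
\cL(C)\le\lceil H/\eps\rceil&\text{if }\eps>0,\\[3pt]
\cL(C)\ge\lfloor H/\eps\rfloor&\text{if }\eps>0\text{ and }\eps^2n/\log n\to\infty,\\[3pt]
\cL(C)=\dfrac{(1+o(1))Hn}{\eps n+\frac32\log_qn}\quad&\text{if }\eps\to0.
\end{array}
\]
For example, if $H=1/2$, a random self-dual code has list size $(1+o(1))n/(3\log_qn)$. When $\eps\log n\to0$, we determine the probability of each value up to $o(1)$. The failure probability of the two-point statement is larger than $q^{-n}$, but we also obtain failure probability $q^{-n}$ at the cost of a constant factor in the list size. This recovers the bounds of \cite{JXZ}.

The proof applies to random linear codes as well. For those codes we claim nothing new at a fixed gap. For a vanishing gap, the two-point concentration and the limit law are, to our knowledge, new for every $q$. Comparing the two ensembles shows what self-orthogonality costs in the range \eqref{eq:range}. For $q\ge3$ they have the same two possible list sizes. For $q=2$, at capacity, self-orthogonality adds $\Theta(n/\log^2n)$ to the list size.

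We compare the cosets of $C$ with independent Poisson bins by computing factorial moments of any order $t=o(n)$. There are two obstacles. First, $t$ pairwise orthogonal vectors are about $q^{t^2/2}$ times more likely to lie in a self-orthogonal code than in a linear one. For bounded $t$ this factor is harmless, but we must cancel it exactly. We do so by proving that the Gram matrix of the differences of $o(n)$ random points of a ball is equidistributed, apart from a parity constraint when $q=2$. The character sum estimate adapts known arguments with off-diagonal minors \cite{GK,Lee}.

Second, linearly dependent lists must contribute a negligible amount. Here we use the increasing chains and the translation argument of \cite{GHK}. We complement them with a sunflower case and a distinction between short and long translations; related ideas appear in \cite{Si} and \cite{YZ}, respectively. As in \cite{JXZ}, we count self-orthogonal tuples through the zeros of quadratic forms.

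\subsection{Organization}

Subsections II.A--II.C contain the preliminary estimates. Main Theorem I is stated in Subsection II.D together with three lemmas, and is deduced from them in Subsection II.E. Subsections II.F and II.G prove these lemmas. Section III treats symplectic codes and proves Main Theorem II.

\section{List decoding of Euclidean self-orthogonal codes}

\subsection{Euclidean self-orthogonal codes}

Fix a prime power $q$ and $\delta\in(0,1-1/q)$. Put $V=\F_q^n$ and $H=H_q(\delta)$. We write $Q$ for the alphabet size; it equals $q$ here and $q^2$ in Section III. Let $k=k(n)$ be such that $\eps=1-H-k/n$ satisfies \eqref{eq:range}. The constant $\eps_0<\min\{H/5,(1-H)/2\}$ will be decreased as needed.

All estimates are for large $n$. Constants in $\Omega(\cdot)$ depend only on $q$ and $\delta$. When a parameter is assumed to be $o(n)$, the estimates are uniform below any given function that is $o(n)$. ``With high probability'' means with probability $1-o(1)$.

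A subspace of $V$ is \emph{self-orthogonal} if the form $\langle u,v\rangle=\sum u_iv_i$ vanishes on it. In this section $C$ is either uniform among the self-orthogonal $[n,k]$ codes, which we assume to exist, or uniform among all linear $[n,k]$ codes. By the \emph{binary case} we mean the first ensemble with $q=2$.

Let $B$ be the ball of radius $r=\lfloor\delta n\rfloor$ about $0$. Define
\[
(D,N)=\begin{cases}
\big(\{x\in B:\wt(x)\equiv r \bmod 2\},\ 2^{n-k-1}\big)&\text{in the binary case},\\
(B,\ q^{n-k})&\text{otherwise},
\end{cases}
\qquad\quad \mu=\frac{|D|}{N}.
\]
Then
\[
\cL(C)=\max_{K\in V/C}|K\cap D|.
\]
This is clear with $B$ in place of $D$. In the binary case, all weights in a coset $K$ have the same parity. If it is not the parity of $r$, then adding a fixed vector of weight one moves $K\cap B$ into $D$.

For $u\le r$, the sphere of radius $u-1$ is at most $\beta=\delta/((1-\delta)(Q-1))<1$ times as large as the sphere of radius $u$. Since $D$ contains the sphere of radius $r$, a uniform $x\in D$ satisfies
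\begin{equation}\label{eq:sphere}
\Pr[\wt(x)=r]\ge1-\beta,\qquad \Pr[\wt(x)\le r-j]\le\beta^j/(1-\beta).
\end{equation}
By Stirling's formula and \eqref{eq:range},
\begin{equation}\label{eq:mu}
|D|=\Theta(q^{Hn}/\sqrt n),\qquad \mu=\Theta(q^{-\eps n}/\sqrt n)=o(n),\qquad q^{Hn-o(n)}\le N\le Q^n.
\end{equation}

Let $T$ be the line spanned by the all-one vector $\one$ if we are in the self-orthogonal ensemble and both $q$ and $n$ are even. Otherwise let $T=0$. We use Witt's theorem \cite{Ta}: in a nondegenerate alternating space, or a nondegenerate symmetric space of odd characteristic, every isometry between subspaces extends to the whole space.

\begin{lemma}\label{lem:contain}
Let $W\subseteq V$ be a subspace of dimension $s=o(n)$ with $W\cap T=0$. Then
\[
\Pr[W\subseteq C]=(1\pm e^{-\Omega(n)})\,N^{-s}\omega_s(W).
\]
Here $\omega_s=1$ for linear codes. For self-orthogonal codes, $\omega_s(W)$ is $q^{s(s+1)/2}$ times the indicator that $W$ is self-orthogonal, divided by $2^s$ in the binary case.
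\end{lemma}

\begin{IEEEproof}
For linear codes the probability is $\prod_{i<s}(q^k-q^i)/(q^n-q^i)$. In the other ensemble we may assume that $W$ is self-orthogonal. Put $V_0=V$ for odd $q$ and $V_0=\one^\perp$ for even $q$. Every self-orthogonal subspace lies in $V_0$. The form on $V_0$ has radical $T$, and it is alternating if $q$ is even.

Call an $s$-tuple a \emph{frame} if it is independent modulo $T$ and spans a self-orthogonal space. The isometries of $V_0$ act transitively on frames. Indeed, apply Witt's theorem to a complement $V_1$ of $T$ in $V_0$, and then add a suitable linear map $V_1\to T$. These isometries preserve the distribution of $C$. So the required probability is the expected number of frames in $C$ divided by the number of all frames.

The number of frames in $C$ lies between $\prod_{i<s}(q^k-q^{i+1})$ and $q^{ks}$. To count all frames, suppose that the first $i$ vectors span $U$. For even $q$, the next one is any vector of $V_0\cap U^\perp$, a space of dimension $n-1-i$, outside $U+T$. For odd $q$, the space $U^\perp/U$ is nondegenerate of dimension $d=n-2i$, so its quadratic form has $q^{d-1}+O(q^{d/2})$ zeros \cite[Section 6.2]{LN}. The next vector is any of the $q^i$ lifts of a nontrivial zero. In both cases there are $(1\pm e^{-\Omega(n)})q^{n-1-i}$ choices. Hence there are $(1\pm e^{-\Omega(n)})q^{ns-s(s+1)/2}$ frames.
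\end{IEEEproof}

\subsection{Quadratic forms}

Let $F=\sum_{i\le j}a_{ij}u_iu_j$ be a quadratic form in $t$ variables, and put $a_{ji}=a_{ij}$. For $\bx=(x_1,\dots,x_t)\in V^t$ write $F\langle\bx\rangle=\sum_{i\le j}a_{ij}\langle x_i,x_j\rangle$. The \emph{cut rank} of $F$ is the largest $\rho$ such that $(a_{ij})_{i\in I,j\in J}$ is nonsingular for some disjoint sets $I,J$ of size $\rho$. The forms of cut rank $0$ are the diagonal ones. Fix a nontrivial additive character $\chi$ of $\F_q$, and put $g=1-\delta-\delta/(Q-1)\in(0,1)$.

\begin{lemma}\label{lem:bias}
There are at most $q^{(4\rho+1)t}$ forms of cut rank $\rho$. If $F$ has cut rank $\rho\ge1$, the tuple $\bx$ is uniform in $D^t$, and $f_1,\dots,f_t$ are functions of modulus at most $1$, then
\[
\Big|\E\,\chi(F\langle\bx\rangle)\prod_if_i(x_i)\Big|\le e^{-\Omega(\rho n)}.
\]
\end{lemma}

\begin{IEEEproof}
Let $I,J$ attain the cut rank. For distinct $i,j\notin I\cup J$, the minor on $(I\cup\{i\})\times(J\cup\{j\})$ vanishes. This determines $a_{ij}$ from the coefficients with an index in $I\cup J$. So there are at most $t^{2\rho}q^{2\rho t}q^t\le q^{(4\rho+1)t}$ forms.

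Let $\nu$ be the distribution on $\F_q$ with mass $1-\delta$ at $0$ and $\delta/(q-1)$ elsewhere. All its nontrivial Fourier coefficients equal $g$. Since $\nu^n(x)\ge q^{-Hn}$ on $B$, the uniform distribution on $D$ has density at most $n$ with respect to $\nu^n$. Fix $x_i$ for $i\notin I\cup J$. The conditional expectation can be written as
\[
n^{2\rho}\,\E\big[f(U)f'(U')\chi(U^{\mathsf T}AU')\big],
\]
where $U,U'$ are independent with distribution $\nu^{\rho n}$, the matrix $A$ is invertible, and $|f|,|f'|\le1$. Apply the Cauchy-Schwarz inequality twice, introducing independent copies of $U$ and $U'$. The fourth power of the modulus of the last expectation is at most
\[
\E\,\chi\big((U_1-U_2)^{\mathsf T}A(U_1'-U_2')\big)=\E\,g^{2\wt(A(U_1'-U_2'))}.
\]
Each value of $A(U_1'-U_2')$ has probability at most $(1-\delta)^{\rho n}$. Choose a small $\alpha>0$ with $q^{H_q(\alpha)}(1-\delta)<1$. Splitting at weight $\alpha\rho n$ bounds the right side by $(q^{H_q(\alpha)}(1-\delta))^{\rho n}+g^{2\alpha\rho n}$. The factor $n^{2\rho}$ is absorbed in $e^{-\Omega(\rho n)}$.
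\end{IEEEproof}

\subsection{Translates of a Hamming ball}

\begin{lemma}\label{lem:shift}
Let $x,x'$ be independent and uniform in $D$. There is $c_0=c_0(q,\delta)>0$ such that, for all $z\in V$ and $a,a'\in\F_q^*$,
\[
\Pr[z+ax\in B]\le e^{-c_0\wt(z)},\qquad \Pr[z+ax+a'x'\in B]\le e^{-\Omega(n)}.
\]
\end{lemma}

\begin{IEEEproof}
Since $aD=D$, we may take $a=a'=1$. Let $w=\wt(z)\ge1$. Among the positions in the support of $z$, let $G$ count those where $x$ is zero and $G'$ those where $x+z$ is zero. Then $\wt(x+z)=\wt(x)+G-G'$.

Given $\wt(x)$, the variable $G$ is hypergeometric with mean at least $(1-\delta)w$. Given $G$ as well, $G'$ is binomial with parameters $w-G$ and $1/(Q-1)$. By Hoeffding's tail bounds for these distributions \cite{Ho}, $G-G'\ge gw/2$ except with probability $2e^{-\Omega(w)}$. With \eqref{eq:sphere}, this gives $\Pr[x+z\in B]=O(e^{-\Omega(w)})$. That suffices when $w$ exceeds a constant $w_0$.

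If $w\le w_0$, then with probability at least $(1-\beta)(1-\delta)^{w_0}-o(1)$ the vector $x$ has weight $r$ and vanishes on the support of $z$. In that event $x+z\notin B$. This proves the first bound.

For the second, $z+x'$ has weight at most $\delta n/2$ with probability at most $Q^{H_Q(\delta/2)n}/|D|=e^{-\Omega(n)}$. Otherwise the first bound applies to the translation $z+x'$.
\end{IEEEproof}

\subsection{The list size of random Euclidean self-orthogonal codes}

Put
\begin{equation}\label{eq:lambda}
\pi_j=\frac{\mu^j}{j!},\qquad p_L=e^{-\mu}\sum_{j\ge L}\pi_j,\qquad \lambda_L=\frac{Np_L}{q-1},
\end{equation}
and let $\ell$ be a value of $L$ that minimizes $|\ln\lambda_L|$. The divisor $q-1$ appears because the cosets $aK$, $a\in\F_q^*$, meet $D$ in equally many points.

\begin{thm}[Main Theorem I]\label{thm:main}
For every prime power $q$ and $\delta\in(0,1-1/q)$ there are constants $\eps_0,M>0$ with the following property. Suppose that $\eps=1-H-k/n$ satisfies \eqref{eq:range}. Let $C$ be a uniformly random Euclidean self-orthogonal $[n,k]$ code, assuming that one exists, or a uniformly random linear $[n,k]$ code.
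\begin{enumerate}
\item[(i)] We have $\ell=o(n)$, and $\cL(C)\in\{\ell-1,\ell\}$ with probability $1-e^{-\Omega(n/\ell)}$. Moreover, $\cL(C)\le M\ell$ with probability at least $1-q^{-n}$.
\item[(ii)] If $\eps>0$, then $\ell\le\lceil H/\eps\rceil+1$, and $\cL(C)\le\lceil H/\eps\rceil$ with high probability. If also $\eps^2n/\log n\to\infty$, then $\cL(C)\ge\lfloor H/\eps\rfloor$ with high probability.
\item[(iii)] If $\eps\to0$, then $\ell=(1+o(1))Hn/(\eps n+\frac32\log_qn)$.
\item[(iv)] If $\eps\log n\to0$, then $\sup_{L\ge1}\big|\Pr[\cL(C)<L]-e^{-\lambda_L}\big|\to0$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:binary}
Let $q=2$, $H\ge1/2$ and $k=\lfloor(1-H)n\rfloor$. With high probability, the list size of a random self-orthogonal $[n,k]$ code exceeds that of a random linear $[n,k]$ code by
\[
\Big(\frac49+o(1)\Big)H\log_2(2-2\delta)\,\frac{n}{(\log_2n)^2}.
\]
\end{cor}

We now set up the proof. Directly from \eqref{eq:lambda},
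\begin{equation}\label{eq:poisson}
e^{-\mu}\pi_L\le p_L\le\pi_L,\qquad \lambda_{L+1}\le\frac{\mu}{L+1}\lambda_L.
\end{equation}
Call $L=L(n)$ \emph{critical} if $N^{-2}\le\pi_L\le N^{-1/2}$. By \eqref{eq:mu} and $(\mu/L)^L\le\pi_L\le(e\mu/L)^L$, a critical $L$ satisfies
\begin{equation}\label{eq:critical}
L=o(n),\qquad \mu/L\le N^{-1/(2L)}=o(1),\qquad L\ge H/(3\eps_0).
\end{equation}
In particular, decreasing $\eps_0$ makes $L$ larger than any given constant.

We fix three positive constants, in the following order. They depend only on $q$ and $\delta$.
\begin{itemize}
\item Choose $\kappa\le1/q$ with $2^{H_2(\kappa)}\le e^{c_0/4}$.
\item Choose $\gamma$ so that $N^{-\kappa/4}\le e^{-\gamma n}$ and Lemma \ref{lem:gram} below holds. That lemma does not involve the other two constants.
\item Choose $\eta\le\delta/6$ so that the number $\Delta$ of vectors of weight at most $3\eta n$ satisfies $\Delta\le e^{\gamma n/4}$.
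\end{itemize}
For critical $L$, put $j_0=\lceil\kappa L/2\rceil$ and $\xi_L=Qne^{-c_0L/8}$. For $j\le L$ we have $\pi_j/\pi_L^{j/L}\le L^j/j!\le e^L$. Hence
\begin{equation}\label{eq:j0}
\pi_{j_0}\le e^LN^{-\kappa/4}\le e^{-\gamma n+o(n)}.
\end{equation}

\begin{defn}
A tuple $(K_1,\dots,K_h)$ of cosets of $C$ is \emph{$\sigma$-separated} if $C$ has minimum distance greater than $\sigma n$, and no coset $K_i$ or $K_i-aK_j$ with $i\ne j$ and $a\in\F_q^*$ contains a vector of weight at most $\sigma n$.
\end{defn}

For such a tuple,
\begin{equation}\label{eq:sep}
u,u'\in K_1\cup\dots\cup K_h,\quad a\in\F_q,\quad \wt(u-au')\le\sigma n\quad\Longrightarrow\quad u=u'.
\end{equation}
Indeed, $u$ and $u'$ must lie in the same $K_i$. If $a\ne1$, then $(u-au')/(1-a)\in K_i$, which is excluded. If $a=1$, the minimum distance applies.

Given a critical $L$, call a coset $K$ \emph{heavy} if $|K\cap D|\ge L$. Let $S_h(\sigma)$ be the number of $\sigma$-separated $h$-tuples of heavy cosets. Let $P_h$ be the number of tuples $(K_1,\dots,K_h,z)$ such that $(K_1,\dots,K_h)$ is counted by $S_h(3\eta)$, $0<\wt(z)\le\eta n$, and $K_1+z$ is heavy.

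In the next two lemmas, $h\ge1$ is fixed, $\eps_0$ is small enough in terms of $q,\delta,h$, and $L$ is critical.

\begin{lemma}\label{lem:heavy}
For $\sigma\in\{\eta,3\eta\}$ we have $\E S_h(\sigma)=(1\pm e^{-\Omega(n)})(Np_L)^h$.
\end{lemma}

\begin{lemma}\label{lem:near}
We have $\E P_h\le(Np_L)^h\big(2(e^{\xi_L}-1)+e^{-\Omega(n)}\big)$.
\end{lemma}

The third lemma concerns one prescribed coset.

\begin{lemma}\label{lem:cover}
There is a constant $m_1=m_1(q,\delta)$ with the following property. Let $v\in V$ and $1\le j=o(n)$. Except with probability $e^{o(n)}\pi_j+Q^{-3n}$, the set $(v+C)\cap D$ is covered by $qj$ balls of radius $\eta n$ and $m_1$ further points.
\end{lemma}

These lemmas are proved in Subsection II.G.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{IEEEproof}
Let $L$ be critical and put $Y=S_1(3\eta)$. If $Y>0$, then $\cL(C)\ge L$. We first show that
\begin{equation}\label{eq:Y}
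\Pr[\cL(C)\ge L,\ Y=0]\le e^{-\Omega(n)}.
\end{equation}
By Lemma \ref{lem:contain}, $C$ has minimum distance greater than $3\eta n$ except with probability $O(\Delta/N)$. Apply Lemma \ref{lem:cover} with $j=j_0$ to all $\Delta$ vectors $v$ of weight at most $3\eta n$. By \eqref{eq:j0}, the total failure probability is $e^{-\Omega(n)}$. Outside these events, each such coset $v+C$ has at most $qj_0+m_1\le L/2+q+m_1<L$ points in $D$. Every heavy coset is then counted by $Y$, which proves \eqref{eq:Y}.

Suppose that $K$ and $K'$ are counted by $Y$ but $(K,K')$ is not $\eta$-separated. Then $K'=a(K+z)$ with $a\ne0$ and $\wt(z)\le\eta n$, and $K+z$ is heavy. Therefore
\[
Y^2\le S_2(\eta)+(q-1)(Y+P_1).
\]
We use Lemmas \ref{lem:heavy} and \ref{lem:near} with $h\le2$. Markov's inequality with \eqref{eq:Y}, and Chebyshev's inequality, give
\begin{align}
\Pr[\cL(C)\ge L]&\le O(\lambda_L)+e^{-\Omega(n)},\label{eq:upper}\\
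\Pr[\cL(C)<L]&\le O(e^{\xi_L}/\lambda_L)+e^{-\Omega(n)}.\label{eq:lower}
\end{align}

\emph{Part (i).} By \eqref{eq:poisson}, $\lambda_L=N\pi_Le^{o(n)}$ uniformly in $L$. Thus $\lambda_0>1>\lambda_n$, and $\lambda_{L+1}/\lambda_L\ge q^{-\eps_0n-o(n)}$ for $L\le n$. It follows that $|\log_q(N\pi_L)|\le2\eps_0n+o(n)$ when $|L-\ell|\le1$. So $\ell-1,\ell,\ell+1$ are critical, and $\ell=o(n)$.

The choice of $\ell$ gives $\lambda_{\ell-1}\lambda_\ell\ge1\ge\lambda_\ell\lambda_{\ell+1}$. Combining this with \eqref{eq:poisson} and \eqref{eq:critical}, we obtain
\begin{equation}\label{eq:jump}
\lambda_{\ell-1}\ge N^{1/(4\ell)},\qquad \lambda_{\ell+1}\le N^{-1/(4\ell)}.
\end{equation}
Since $\ell$ exceeds a large constant, $\xi_{\ell-1}\le(\ln N)/(8\ell)$. Now \eqref{eq:upper} at $\ell+1$ and \eqref{eq:lower} at $\ell-1$ give the two-point statement.

Next choose a constant integer $M_1$ with $N^{-M_1/2}\le Q^{-4n}$. Then $\pi_{M_1\ell}\le\pi_\ell^{M_1}\le Q^{-4n}$. So the conclusion of Lemma \ref{lem:cover} with $j=M_1\ell$ holds for all $v\in V$, except with probability $2Q^{-2n}$.

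If a ball of radius $\eta n$ contains more than $q^d$ points of a coset, then $C$ contains $d$ vectors of weight at most $2\eta n$ that are independent modulo $T$. By Lemma \ref{lem:contain}, this has probability at most $2q^{d^2}(\Delta/N)^d\le Q^{-2n}$ for a large constant $d$. Hence $\cL(C)\le q^{d+1}M_1\ell+m_1$ except with probability $3Q^{-2n}\le q^{-n}$.

\emph{Part (ii).} For $L=\lceil H/\eps\rceil+1$, \eqref{eq:mu} gives
\[
\lambda_L\le N\mu^L\le q^{(H+\eps-\eps L)n}\big(O(n^{-1/2})\big)^L\to0.
\]
So $L\ge\ell$ by \eqref{eq:jump}. Use \eqref{eq:upper} if $L=\ell$, and part (i) if $L>\ell$.

Now let $L=\lfloor H/\eps\rfloor$ and $\eps^2n/\log n\to\infty$. Then
\[
\ln\lambda_L\ge\eps n\ln q-O(L\log n)=(1-o(1))\eps n\ln q,
\]
so $L\le\ell$ by \eqref{eq:jump}. Also $\xi_L\le\eps n/2$ when $\eps_0$ is small. Use \eqref{eq:lower} if $L=\ell$, and part (i) if $L<\ell$.

\emph{Part (iii).} If $\eps\to0$, the estimate at the start of part (i) holds for every $\eps_0>0$. Hence $\pi_\ell=q^{-Hn+o(n)}$, and so $\ell\log_q(\ell/\mu)\sim Hn$. Divide by $\mu$ and take logarithms. Since $\ell/\mu\to\infty$, we get
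\[
\log_q(\ell/\mu)\sim\log_q(n/\mu)=\eps n+\tfrac32\log_qn+O(1),
\]
and the claim follows.

\emph{Part (iv).} By part (i) and \eqref{eq:jump}, only $L=\ell$ needs attention. Part (iii) gives $\ell/\log n\to\infty$, so $\xi_\ell\to0$. Passing to subsequences, we may assume that $\lambda_\ell\to\lambda\in[0,\infty]$. The cases $\lambda=0$ and $\lambda=\infty$ follow from \eqref{eq:upper} and \eqref{eq:lower}. Let $0<\lambda<\infty$.

Call a coset $K$ counted by $Y$ \emph{isolated} if no $K+z$ with $0<\wt(z)\le\eta n$ is heavy. The group $\F_q^*$ acts freely on the isolated cosets. Let $Z$ be the number of orbits. Cosets from distinct orbits form an $\eta$-separated tuple, and the members of a separated tuple are not multiples of one another. Hence
\[
S_h(3\eta)-hP_h\le(q-1)^hZ(Z-1)\cdots(Z-h+1)\le S_h(\eta).
\]
Since $\eps\to0$, Lemmas \ref{lem:heavy} and \ref{lem:near} apply for every fixed $h$. They show that $\E P_h\to0$ and that the $h$th factorial moment of $Z$ tends to $\lambda^h$. By the method of moments \cite[Chapter 1]{Bo}, $Z$ converges in distribution to a Poisson variable of mean $\lambda$. Finally, $\Pr[Y>0,\ Z=0]\le\E P_1\to0$. With \eqref{eq:Y}, this gives $\Pr[\cL(C)<\ell]\to e^{-\lambda}$.
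\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:binary}]
In both ensembles, $\mu=\Theta(n^{-1/2})$, $\lambda_L\sim N\pi_L$ and $\ell\sim2Hn/(3\log_2n)$. The ratios of consecutive spheres near radius $r$ tend to $\beta$. So in the binary case $|D|/|B|\to1/(1+\beta)=1-\delta$.

Passing from linear to self-orthogonal codes therefore halves $N$ and multiplies $\mu$ by $2-2\delta+o(1)$. For $L\sim\ell$, this raises $\log_2\lambda_L$ by $(1+o(1))\ell\log_2(2-2\delta)$. Each unit increase of such an $L$ lowers $\log_2\lambda_L$ by $(\frac32+o(1))\log_2n$. The difference between the two values of $\ell$ is asymptotic to the quotient of these quantities. Now apply Theorem \ref{thm:main}(i).
\end{IEEEproof}

\subsection{Counting tuples in a Hamming ball}

Let $1\le t=o(n)$. For $\bx\in D^t$ and $a\in\F_q^t$, write $\bx(a)=\sum a_ix_i$. A \emph{pattern} consists of a subspace $\Lambda\subseteq\F_q^t$, of dimension $s$ say, and \emph{shifts} $z_1,\dots,z_t\in V$. Let $W_\bx$ be the image of $\Lambda$ under $a\mapsto\sum a_i(x_i-z_i)$. We call $\bx$ \emph{free} if the induced map $\Lambda\to V/T$ is injective. We call it \emph{realized} if it is free and $W_\bx\subseteq C$.

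Put $\omega=\omega_s(W_\bx)$, using the formula in Lemma \ref{lem:contain} also when $\bx$ is not free. For every $f\ge0$ on $D^t$, that lemma gives
\begin{equation}\label{eq:count}
\E_C\sum_{\bx\text{ realized}}f(\bx)=(1\pm e^{-\Omega(n)})\,N^{t-s}\mu^t\,\E[\omega f;\ \bx\text{ free}].
\end{equation}
Expectations containing $\omega$ are over a uniform $\bx\in D^t$, and $\E[\,\cdot\,;\cE]$ denotes expectation restricted to the event $\cE$.

In an \emph{$h$-block pattern}, the indices are divided into $h$ nonempty blocks, and $\Lambda$ consists of the vectors with sum zero on each block. Then $t-s=h$. A free tuple is realized exactly when, in each block, the vectors $x_i-z_i$ lie in one coset of $C$.

Call $\bx$ \emph{generic} if every $x_i$ has weight greater than $\delta n/2$, and if $\bx(a)+\tau\in B$ with $\tau\in T$ forces $\tau=0$ and $\wt(a)\le1$. A generic tuple is free in every block pattern with zero shifts.

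\begin{lemma}\label{lem:gram}
There is $\gamma=\gamma(q,\delta)>0$ such that the following hold, uniformly over patterns.
\begin{enumerate}
\item[(i)] If an event $\cE$ is determined by $d\ge1$ fixed linear combinations of $x_1,\dots,x_t$, then $\E[\omega;\cE]\le e^{d\cdot o(n)}\Pr[\cE]+e^{-dn}$, uniformly in $d$. In particular, $\E\omega\le e^{o(n)}$.
\item[(ii)] Take a block pattern with zero shifts, a possibly empty index set $I$, and $z\in V$ with $\wt(z)\le\delta n/2$. Let $\cE$ be the event that $x_i+z\in B$ for all $i\in I$. Then $|\E[\omega;\cE]-\Pr[\cE]|\le e^{-\gamma n}$.
\item[(iii)] $\E[\omega;\ \bx\text{ not generic}]\le e^{-\gamma n}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Parts (i) and (ii) are trivial when $\omega=1$, so consider self-orthogonal codes. Regard a basis of $\Lambda$ as linear forms in $t$ variables. Let $\cF$ be the space of quadratic forms in these linear forms; it has $q^{s(s+1)/2}$ elements. By orthogonality of characters,
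\begin{equation}\label{eq:omega}
\omega=\sum_{F\in\cF}\chi\big(F\langle x_1-z_1,\dots,x_t-z_t\rangle\big),
\end{equation}
with the right side divided by $2^s$ in the binary case. The shifts only introduce factors that depend on a single $x_i$, so Lemma \ref{lem:bias} applies to each term.

(i) By Fourier expansion on $V^d$, the indicator of $\cE$ is a sum of $q^{dn}$ products $\prod f_i(x_i)$ with $|f_i|\le1$. So the forms of cut rank $\rho$ contribute at most
\[
q^{(4\rho+1)t}\min\{\Pr[\cE],\ q^{dn}e^{-\Omega(\rho n)}\}.
\]
Use the first bound when $\rho$ is at most a large constant times $d$, and the second otherwise. Since $t=o(n)$, summing over $\rho$ gives (i).

(ii) The indicator of $\cE$ is itself a product $\prod f_i(x_i)$. Hence the forms of positive cut rank contribute at most $\sum_{\rho\ge1}q^{(4\rho+1)t}e^{-\Omega(\rho n)}=e^{-\Omega(n)}$ in modulus. It remains to treat the diagonal forms $F=\sum a_iu_i^2\in\cF$. The zero form contributes $\Pr[\cE]$ to the sum in \eqref{eq:omega}.

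\emph{Case 1: $q$ is odd.} Every form in $\cF$ is unchanged when $1$ is added to all variables. For a diagonal form this forces $2a_i=0$ for all $i$, so $F=0$.

\emph{Case 2: $q=2$.} Here $F=(\sum a_iu_i)^2$, so $F\in\cF$ if $a\in\Lambda$. Conversely, forms in $\cF$ vanish at the indicator vector of each block, which forces $a\in\Lambda$. For each of these $2^s$ forms, $F\langle\bx\rangle=r\sum a_i=0$ on $D^t$. After division by $2^s$ they contribute exactly $\Pr[\cE]$.

\emph{Case 3: $q\ge4$ is even.} Suppose that $a_i\ne0$. The expectation factors over the indices, and we bound its $i$th factor. Condition on the support of $x_i$ and on its entries in the support of $z$. This determines $f_i(x_i)$. The other nonzero entries are independent and uniform in $\F_q^*$. Since squaring is a bijection, each gives a factor $-1/(q-1)$. By \eqref{eq:sphere}, there are at least $\delta n/4$ of them except with probability $e^{-\Omega(n)}$. So the nonzero diagonal forms contribute at most $q^te^{-\Omega(n)}$ in modulus.

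(iii) The failure of genericity is a union of at most $t+q^{t+1}$ events, each determined by one linear combination. Each has probability $e^{-\Omega(n)}$, by \eqref{eq:sphere}, Lemma \ref{lem:shift}, and the fact that nonzero vectors of $T$ have weight $n$. Apply (i).
\end{IEEEproof}

The next lemma is a variant of the chain lemma of \cite{GHK}.

\begin{lemma}\label{lem:chain}
Let $d\ge1$ and $P\subseteq\F_q^t$ with $|P|\ge q^{4d}$. There are vectors $w,b_1,\dots,b_d$ with $w+b_j\in P$ for all $j$, such that one of the following holds.
\begin{enumerate}
\item[(a)] There are disjoint index sets $I_1,\dots,I_d$ such that each $b_j$ vanishes on $I_1\cup\dots\cup I_{j-1}$ and has at least two nonzero entries in $I_j$.
\item[(b)] The $b_j$ have weight one and distinct supports.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We shrink $P$ in steps $j=1,\dots,d$. Suppose that the current set has two vectors at distance at least three. Let $I_j$ consist of three positions where they differ, and keep only the vectors with the most frequent restriction to $I_j$. One of the two vectors differs from that restriction in at least two positions; call it $a_j$. If all $d$ steps can be made, take $w$ in the final set and $b_j=a_j-w$. This gives (a).

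Otherwise we reach a set of diameter at most two and size at least $q^{d+3}$. A set of diameter at most one has at most $q$ elements, so two of its vectors differ in exactly two positions. Every member differs from one of these two vectors somewhere in those positions. It therefore differs from them in at most one other position. Fix the most frequent restriction to the two positions. We are left with at least $q^{d+1}$ vectors within distance one of a single vector $w$. At most $q-1$ of them differ from $w$ in any given position, so (b) follows.
\end{IEEEproof}

Fix a subspace $T'\subseteq V$ of dimension at most two. Call $y\in B\cap(\Span(\bx)+T')$ a \emph{stray} of $\bx$ if $\wt(y-ax_i)>\eta n$ for all $i$ and all $a\in\F_q$. Let $\st(\bx)$ be the number of strays.

\begin{lemma}\label{lem:stray}
For each $h\ge1$ there is a constant $m_h=m_h(q,\delta)\ge q$ such that, for every pattern, every $T'$ and every $u=o(n)$,
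\[
\E\big[\omega\,(1+\st(\bx))^u;\ \st(\bx)\ge m_h\big]\le Q^{-4hn}.
\]
\end{lemma}

\begin{IEEEproof}
Suppose that $\st(\bx)\ge q^{4d+2}$. Write each stray in one way as $\bx(a)+\tau$ with $\tau\in T'$. At least $q^{4d}$ strays have the same $\tau$. Apply Lemma \ref{lem:chain} to their coefficient vectors, and put $v=\bx(w)+\tau$. Then
\begin{equation}\label{eq:witness}
v+\bx(b_j)\in B\qquad(1\le j\le d).
\end{equation}
In case (b) we also have $\wt(v)>\eta n$, because $v$ is a stray minus a multiple of some $x_i$.

Now fix $b_1,\dots,b_d$ and $v$ with these properties, and let $\bx$ be uniform. In case (b), the events \eqref{eq:witness} are independent, and each has probability at most $e^{-c_0\eta n}$ by Lemma \ref{lem:shift}. In case (a), reveal first the $x_i$ with indices outside all $I_j$, and then those with indices in $I_d,I_{d-1},\dots,I_1$. The $j$th event is decided once $I_j$ has been revealed. Its conditional probability is $e^{-\Omega(n)}$ by the second bound of Lemma \ref{lem:shift}.

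So for fixed $b_1,\dots,b_d$, a suitable $v$ exists with probability at most $Q^ne^{-\Omega(dn)}$. This event is determined by $\bx(b_1),\dots,\bx(b_d)$. There are at most $2q^{dt}$ choices of the case and the $b_j$. Lemma \ref{lem:gram}(i) now gives
\[
\E[\omega;\ \st(\bx)\ge q^{4d+2}]\le Q^ne^{-\Omega(dn)},
\]
uniformly in $d\ge1$. With $m_h=q^{4d_0+2}$, the expectation in the lemma is at most $\sum_{d\ge d_0}q^{(4d+6)u}Q^ne^{-\Omega(dn)}$. This is at most $Q^{-4hn}$ for a large constant $d_0$.
\end{IEEEproof}

Let $\sigma\in\{\eta,3\eta\}$. An \emph{arrangement} of sizes $t_1,\dots,t_h\ge1$ is a tuple of sets $A_j\subseteq K_j\cap D$ with $|A_j|=t_j$, where $(K_1,\dots,K_h)$ is $\sigma$-separated. We call it free if listing its elements gives a free tuple for the $h$-block pattern with zero shifts.

\begin{lemma}\label{lem:moments}
Fix $h$, and let $\eps_0$ be small enough in terms of $q,\delta,h$. Suppose that $t=\sum t_j=o(n)$, and put $\Pi=N^h\prod_j\pi_{t_j}$. The expected number of free arrangements is $(1\pm e^{-\Omega(n)})\Pi$. The expected number of other arrangements is at most $e^{-\gamma n/2}\Pi+Q^{-2hn}$.
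\end{lemma}

\begin{IEEEproof}
A free arrangement corresponds to $\prod t_j!$ realized tuples. By \eqref{eq:count} and Lemma \ref{lem:gram}(ii),(iii), the expected number of realized tuples is $(1\pm e^{-\Omega(n)})N^h\mu^t$, and so is the expected number of generic realized tuples. For the first claim it remains to show that a fixed generic $\bx$, conditioned on being realized, has separated cosets with probability $1-e^{-\Omega(n)}$.

If separation fails, then $\bx(a)-v\in C$ for some $v$ with $\wt(v)\le3\eta n$. Here either $a=0$ and $v\ne0$, or $a\notin\Lambda$ and $\wt(a)\le2$. We claim that $\bx(a)-v\notin W_\bx+T$. Otherwise $v=\bx(a')+\tau$ with $a'\in a+\Lambda$ and $\tau\in T$. Since $\wt(v)\le\delta n/2$, genericity gives $a'=0$ and $v=0$, a contradiction.

Apply Lemma \ref{lem:contain} to $W_\bx$ and to its span with $\bx(a)-v$. Each pair $(a,v)$ has conditional probability at most $2q^t/N$. There are $O(t^2\Delta)$ pairs, so the first claim follows.

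Now take an arrangement that is not free. Choose nonempty subsets $A_j'\subseteq A_j$ that form a maximal free arrangement; this is possible because singletons are free. List them as a realized tuple $\bx$, with block sizes $t_j'$. By maximality, every omitted element lies in $\Span(\bx)+T$. By \eqref{eq:sep}, it is a stray for $T'=T$.

Given $C$, the arrangement is determined by $\bx$ and the nonempty set of omitted elements. So at most $(1+\st(\bx))^t$ arrangements give the same $\bx$. By \eqref{eq:count}, their expected number is at most
\[
2\sum_{t_1',\dots,t_h'}N^h\prod_j\pi_{t_j'}\ \E\Big[\omega\,(1+\st(\bx))^t;\ \st(\bx)\ge t-\sum_jt_j'\Big],
\]
where the sum is over $1\le t_j'\le t_j$ with $\sum t_j'<t$.

By Lemma \ref{lem:stray}, the part with $\st(\bx)\ge m_h$ is at most $2N^he^{h\mu}Q^{-4hn}\le Q^{-2hn}$. In the remaining part, $\bx$ has a stray and so is not generic, and fewer than $m_h$ elements are omitted. Since $t/\mu\le q^{\eps_0n+o(n)}$, we then have $N^h\prod\pi_{t_j'}\le q^{m_h\eps_0n+o(n)}\Pi$. By Lemma \ref{lem:gram}(iii), this part is at most $q^{m_h\eps_0n}e^{-\gamma n+o(n)}\Pi$. It suffices to choose $\eps_0$ with $q^{m_h\eps_0}\le e^{\gamma/3}$.
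\end{IEEEproof}

\subsection{Proofs of Lemmas \ref{lem:heavy}--\ref{lem:cover}}

For critical $L$, put $\Pi_L=(N\pi_L)^h$. Then
\begin{equation}\label{eq:Pi}
Q^{-2hn}\le Q^{-n}\Pi_L,\qquad \Pi_L\le e^{h\mu}(Np_L)^h.
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:heavy}]
For an integer $X\ge0$, the Bonferroni inequalities \cite[Chapter 1]{Bo} give
\[
\Big|1_{\{X\ge L\}}-\sum_{t=L}^{2L-1}(-1)^{t-L}\binom{t-1}{L-1}\binom Xt\Big|\le\binom{2L-1}{L-1}\binom X{2L}.
\]
Multiply $h$ such expansions. This expresses $\prod_j1_{\{X_j\ge L\}}$ as a linear combination of products $\prod_j\binom{X_j}{t_j}$ with $L\le t_j<2L$, plus an error. The error is bounded in modulus by a combination of such products with $L\le t_j\le2L$ and some $t_j=2L$. The absolute values of all the coefficients sum to $e^{O(hL)}=e^{o(n)}$.

Put $X_j=|K_j\cap D|$ and sum over $\sigma$-separated tuples. Each product becomes a number of arrangements. By Lemma \ref{lem:moments}, its mean is $(1\pm e^{-\Omega(n)})N^h\prod\pi_{t_j}\pm Q^{-2hn}$.

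Next take the $X_j$ to be independent Poisson variables of mean $\mu$. Then each product has mean $\prod\pi_{t_j}$, and the product of indicators has mean $p_L^h$.

We have $\pi_t\le\pi_L$ for $t\ge L$, and $\pi_{2L}\le\pi_L^2\le N^{-1/2}\pi_L$. Comparing the two expansions and using \eqref{eq:Pi} gives
\[
|\E S_h(\sigma)-(Np_L)^h|\le e^{-\Omega(n)}\Pi_L\le e^{-\Omega(n)}(Np_L)^h.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:near}]
Fix $z$ of weight $w$, where $0<w\le\eta n$. For each $(K_1,\dots,K_h,z)$ counted by $P_h$, choose sets $A_j\subseteq K_j\cap D$ of size $L$. These sets determine the cosets. We bound the expected number of tuples in each of three cases.

\emph{Case 1: the arrangement is not free.} By Lemma \ref{lem:moments} and \eqref{eq:Pi}, the contribution is at most $2e^{-\gamma n/2}\Pi_L$.

\emph{Case 2: it is free, and at most $\kappa L$ points of $A_1+z$ lie outside $B$.} Some $L-\lfloor\kappa L\rfloor\ge L/2$ entries of the first block satisfy $x_i+z\in B$. There are at most $e^{c_0L/4}$ choices of their indices. By \eqref{eq:count}, Lemma \ref{lem:gram}(ii) and Lemma \ref{lem:shift}, the contribution is at most
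\[
2\Pi_Le^{c_0L/4}\big(e^{-c_0wL/2}+e^{-\gamma n}\big).
\]

\emph{Case 3: it is free, and more than $\kappa L$ points of $A_1+z$ lie outside $B$.} Since $K_1+z$ is heavy, more than $\kappa L$ points of $(K_1+z)\cap D$ lie outside $A_1+z$. Call them \emph{new}. Add new points to the first block, with shift $z$, keeping the tuple free. Stop when $j_0$ points have been added or no further point can be added. The resulting tuple $\bx$ is realized.

Suppose that $j_0$ points were added. We apply \eqref{eq:count} and divide by the $(L!)^hj_0!$ orderings. By Lemma \ref{lem:gram}(i) and \eqref{eq:j0}, the contribution is at most $e^{o(n)}\pi_{j_0}\Pi_L\le e^{-\gamma n+o(n)}\Pi_L$.

Otherwise more than $\kappa L/2\ge m_h$ new points $y$ remain. They all lie in $\Span(\bx)+T'$, where $T'=T+\F_qz$. Each is a stray. Indeed, if $\wt(y-ax_i)\le\eta n$, then $(y-z)-a(x_i-z_i)$ has weight at most $3\eta n$. By \eqref{eq:sep}, $y-z=x_i-z_i$. This is impossible, since $y$ is new and was not added. We sum over the number of added points and use \eqref{eq:count} and Lemma \ref{lem:stray}. The contribution is at most $2e^\mu Q^{-4hn}\Pi_L$.

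In total, $z$ contributes at most $\Pi_L\big(2e^{-c_0wL/4}+e^{-\gamma n/2+o(n)}\big)$. By \eqref{eq:critical}, $h\mu\le c_0L/8$ for large $n$. So by \eqref{eq:Pi} the contribution is at most
\[
(Np_L)^h\big(2e^{-c_0wL/8}+e^{-\gamma n/3}\big).
\]
There are at most $\Delta\le e^{\gamma n/4}$ choices of $z$, and
\[
\sum_{z\ne0}e^{-c_0L\wt(z)/8}=\big(1+(Q-1)e^{-c_0L/8}\big)^n-1\le e^{\xi_L}-1.
\]
Summing over $z$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:cover}]
Use the patterns with $\Lambda=\F_q^t$ and all shifts equal to $v$. Their realized tuples are the free tuples from $(v+C)\cap D$. By \eqref{eq:count} and Lemma \ref{lem:gram}(i), a realized tuple of length $j$ exists with probability at most $e^{o(n)}\pi_j$.

Take $T'=T+\F_qv$. By \eqref{eq:count} and Lemma \ref{lem:stray}, a realized tuple of length $1\le t<j$ with at least $m_1$ strays exists with probability at most $2e^\mu Q^{-4n}\le Q^{-3n}$.

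Suppose that neither event occurs, and take a maximal realized tuple $\bx$, of length $t<j$. If $t=0$, then $(v+C)\cap D\subseteq v+T$ has at most $q\le m_1$ points. Otherwise this set lies in $\Span(\bx)+T'$. Apart from fewer than $m_1$ strays, its points lie within distance $\eta n$ of the at most $qj$ vectors $ax_i$.
\end{IEEEproof}

\section{List decoding of symplectic self-orthogonal codes}

\subsection{Symplectic self-orthogonal codes}

Now let $V=\F_q^{2n}$, with the alternating form that sends $(u|v),(u'|v')$ to $\langle u,v'\rangle-\langle u',v\rangle$. We identify $V$ with $(\F_q^2)^n$. Symplectic weight then becomes Hamming weight over an alphabet of size $Q=q^2$.

Let $C_0$ be uniform among the symplectic self-orthogonal subspaces of dimension $n-k$, and put $C=C_0^{\perp_S}$. The space $C_0$ defines an $[[n,k]]$ stabilizer code \cite{AK}. As in \cite{JXZ}, the code to be list decoded is $C$, in the symplectic distance. It has dimension $n+k$ and $N=q^{n-k}$ cosets.

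\subsection{The list size of random symplectic dual-containing codes}

Put $H=H_q(\delta)+\delta\log_q(q+1)$, so that $1-H$ is the quantum Gilbert-Varshamov rate. Let $D=B$ be the symplectic ball of radius $\lfloor\delta n\rfloor$, and let $\mu=|B|/N$. Define $\lambda_L$ and $\ell$ as in \eqref{eq:lambda}.

\begin{thm}[Main Theorem II]\label{thm:symp}
Let $q$ be a prime power, and let $\delta\in(0,1/2)$ satisfy $H<1$. There are constants $\eps_0,M>0$ such that, whenever $\eps=1-H-k/n$ satisfies \eqref{eq:range}, conclusions (i)--(iv) of Theorem \ref{thm:main} hold for $C=C_0^{\perp_S}$.
\end{thm}

We need the following replacement for Lemma \ref{lem:contain}.

\begin{lemma}\label{lem:symp}
If $k=\Omega(n)$ and $W\subseteq V$ is a subspace of dimension $s=o(n)$, then $\Pr[W\subseteq C]=(1\pm e^{-\Omega(n)})N^{-s}$.
\end{lemma}

\begin{IEEEproof}
Fix a basis of $W$. Call an independent $s$-tuple with the same Gram matrix a \emph{copy}. By Witt's theorem, the required probability is the expected fraction of copies that lie in $C$. Choosing the vectors one at a time shows that $V$ contains $(1\pm e^{-\Omega(n)})\prod_{i<s}q^{2n-i}$ copies.

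Now choose the vectors in $C$, whose radical is $C_0$. Call a step \emph{degenerate} if the new vector lies in the span of $C_0$ and the earlier vectors. Suppose that $i$ vectors have been chosen, with $j$ degenerate steps. They have rank $i-j$ modulo $C_0$. The prescribed products therefore leave at most $q^{n+k-i+j}$ candidates for the next vector, and exactly $q^{n+k-i}$ if $j=0$. At most $q^{n-k+i}\le q^{2s-2k}q^{n+k-i}$ candidates are degenerate.

Hence the number of copies in $C$, divided by $\prod_{i<s}q^{n+k-i}$, lies between $(1-q^{2s-2k})^s$ and
\[
\sum_{j=0}^s\binom sjq^{js}q^{(2s-2k)j}=(1+q^{3s-2k})^s.
\]
Both bounds are $1\pm e^{-\Omega(n)}$, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:symp}]
Since $q^H=Q^{H_Q(\delta)}$, the estimates \eqref{eq:sphere} and \eqref{eq:mu} remain valid. Lemma \ref{lem:symp} is the statement of Lemma \ref{lem:contain} with $T=0$ and $\omega_s=1$. With $\omega=1$, parts (i) and (ii) of Lemma \ref{lem:gram} are trivial, and Lemma \ref{lem:bias} is not needed.

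The rest of the proof of Theorem \ref{thm:main} uses the distribution of $C$ only through Lemma \ref{lem:contain}. About the alphabet, it uses only that it is an $\F_q$-vector space of size $Q$. It therefore applies with $Q=q^2$.
\end{IEEEproof}

\end{document}
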